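# Gradient Clipping Without Cases: A short proof of the tight stochastic guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koloskova, Hendrikx and Stich (2023) showed that clipped SGD, with any threshold $c$ and noise variance $\sigma^2$, brings the gradient norm of an $(L_0,L_1)$-smooth function down to the order of $\min\{\sigma,\sigma^2/c\}$. They also showed that this level is tight. Their convergence proof distinguishes five regimes and twice conditions on the size of the noise.

We give a one-page proof with no case distinction and no tail bound. It rescales the clipped stochastic gradient using the norm of the *true* gradient, after which one descent inequality holds at every point and for every threshold. The proof also gives explicit constants, allows a nine times larger step-size, and bounds the average expected gradient norm in place of the smallest one.

## 1 Introduction

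We consider the problem

$$
\min_{x\in\mathbb R^d}\ \big\{f(x):=\mathbb E_{\xi\sim\mathcal D}[f_\xi(x)]\big\}, \tag{1}
$$

where $f$ need not be convex and $f^\star:=\inf f$ is finite. Clipped SGD takes a threshold $c>0$, a step-size $\eta>0$ and a point $x_0\in\mathbb R^d$. It draws independent samples $\xi_t\sim\mathcal D$ and sets

$$
x_{t+1}=x_t-\eta\,\mathrm{clip}_c\big(\nabla f_{\xi_t}(x_t)\big). \tag{2}
$$

It will help to write the clipping operator as a division:

$$
\mathrm{clip}_c(u)=\frac{u}{\rho(u)},\qquad \rho(u):=\max\Big\{1,\frac{\|u\|}{c}\Big\}. \tag{3}
$$

Clipping protects training from exploding gradients (Pascanu et al., 2013) and limits the influence of each sample in private learning (Abadi et al., 2016). It also introduces a bias, because the divisor in (3) is correlated with the sample. The central result of Koloskova et al. (2023, Theorem 3.3) determines the effect of this bias on convergence for every $c$.

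This paper gives a simpler proof of that theorem. Our contributions are as follows (see also Table 1).

- We prove an elementary estimate for two arbitrary vectors (Lemma 2.1). It controls both the bias and the second moment of a rescaled clipped gradient, whatever the sizes of the gradient, the noise and the threshold.
- We deduce the full theorem from one descent inequality and one summation (Theorem 3.2). No outside result on clipping or smoothness is used.
- We observe that the noise enters through a single number, so the same proof covers infinite variance (Section 3.3).

**Table 1.** The two proofs of the convergence theorem.

| | Koloskova et al. (2023) | this paper |
|---|---|---|
| regimes of threshold and gradient norm | five | one |
| Markov's inequality with conditioning | twice | not used |
| non-expansiveness of projections | used | not used |
| iterations split into groups | yes | no |
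| largest allowed $\eta(L_0+cL_1)$ | $1/9$ | $1$ |
| expected gradient norm is bounded for | the best $t$ (the average if $c\ge4\sigma$) | the average over $t$ |

### 1.1 Main assumptions

Our assumptions are those of Koloskova et al. (2023).

**Assumption on smoothness.** The following condition goes back to J. Zhang et al. (2020a). Its first-order form is due to B. Zhang et al. (2020). We read $1/L_1$ as $\infty$ when $L_1=0$.

**Assumption 1.1** ($(L_0,L_1)$-smoothness). The function $f$ is differentiable, and there are $L_0,L_1\ge0$ such that

$$
\|\nabla f(y)-\nabla f(x)\|\le\big(L_0+L_1\|\nabla f(x)\|\big)\|y-x\|\qquad\text{whenever }\|y-x\|\le 1/L_1 .
$$

**Assumption on stochastic variance.** The noise may be unbounded and asymmetric.

**Assumption 1.2** (Bounded variance). At every $x\in\mathbb R^d$,

$$
\mathbb E\,\nabla f_\xi(x)=\nabla f(x),\qquad \mathbb E\,\|\nabla f_\xi(x)-\nabla f(x)\|^2\le\sigma^2 .
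$$

### 1.2 Related work

**Arbitrary thresholds.** Chen et al. (2020) showed that the clipping bias can prevent convergence, and Koloskova et al. (2023) found its exact order. Arbitrary thresholds have since been treated in federated learning (Li et al., 2024) and with high probability (Vatan Khah et al., 2025). Lobanov and Koloskova (2026, Proposition 4.2) allow the variance to grow with the gradient. With batch size $B$, their bound contains the sum $\sigma/\sqrt B+\sigma^2/(cB)$, so it does not recover the minimum $\min\{\sigma,\sigma^2/c\}$.

**Estimates of the clipping bias.** The standard estimate requires $\|\nabla f(x)\|\le c/2$ (Gorbunov et al., 2020; Sadiev et al., 2023, Lemma 5.1). Jiang et al. (2026, Lemma 6) give a short derivation under the same restriction. To use it, one must either keep the iterates in that region or argue separately outside it. For instance, the recent preprint arXiv:2612.51181 works, as we do, with both the clipped sample and the clipped true gradient, but it still splits the analysis at $c/2$. We know of no earlier proof of the full theorem that avoids such a split.

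**Connection to adaptive methods.** Our main device is borrowed from the analysis of AdaGrad-Norm. There, a step-size that depends on the current sample is compared with a proxy built from the true gradient (Ward et al., 2019; Faw et al., 2022). The first line of the proof of Lemma 2.1 adapts the classical way of comparing two normalized vectors (Massera and Schäffer, 1958). Cutkosky and Mehta (2020) use a related pointwise estimate, linear in the noise, for normalized SGD.

The progress measure $\|\nabla f\|\min\{\|\nabla f\|,c\}$ is also known. It is implicit in Koloskova et al. (2023) and explicit in El Bakkali El Kadi et al. (2025). What we add is the form of Lemma 2.1, which lets the proxy argument reach the tight bias for all thresholds at once.

## 2 Deterministic Estimates

This section involves no randomness. In the application, $g$ will be the true gradient and $u$ the stochastic one. Define

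$$
h(s):=\min\{s,\ s^2/c\},\qquad s\ge0 .
$$

**Lemma 2.1** (Rescaled clipping). *For $g,u\in\mathbb R^d$, let $w:=\rho(g)\,\mathrm{clip}_c(u)$ and $s:=\|u-g\|$. Then*

$$
\|w-u\|\le\tfrac14\|g\|+2h(s), \tag{4}
$$

$$
\|w-g\|^2\le4\rho(g)\,c\,h(s). \tag{5}
$$

Both bounds come from the identity $w-u=(\rho(g)-\rho(u))\,\mathrm{clip}_c(u)$. The proof is in Appendix B.

**Comparison to the prior work.** The distance from $\mathbb E\,\mathrm{clip}_c(u)$ to $g$ is at least $\|g\|-c$, even without noise. This is why the usual bias estimates need a small gradient. Rescaling removes the obstruction, since $w=g$ whenever $u=g$. The remaining term $\frac14\|g\|$ in (4) costs only a fixed fraction of the descent.

## 3 Stochastic Functions

We first recall the level that the bias forces, and then show that clipped SGD reaches it.

### 3.1 The bias that cannot be removed

The next statement merges the two lower bounds of Koloskova et al. (2023, Theorems 3.1 and 3.2). It plays no role in the convergence proof.

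**Theorem 3.1** (Any clipping radius). *For all $c,\sigma>0$ there is a problem satisfying Assumptions 1.1 and 1.2, with $L_0=1$ and $L_1=0$, such that the equation $\mathbb E\,\mathrm{clip}_c(\nabla f_\xi(x))=0$ has a solution and every solution satisfies*

$$
\|\nabla f(x)\|\ge\tfrac16\min\{\sigma,\sigma^2/c\}.
$$

*Proof sketch.* We use their quadratic with Bernoulli noise, with one choice of parameters for all $c$. The computation is in Appendix C.3. ∎

### 3.2 Convergence results

**Theorem 3.2.** *Let Assumptions 1.1 and 1.2 hold, and put $F_0:=f(x_0)-f^\star$. For every $c>0$, every $T\ge1$ and every $\eta>0$ with $\eta(L_0+cL_1)\le1$, the iterates (2) satisfy*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|\ \le\ 16\min\Big\{\sigma,\frac{\sigma^2}{c}\Big\}+6\sqrt{\eta(L_0+cL_1)}\,\sigma+4\sqrt{\frac{F_0}{\eta T}}+\frac{4F_0}{\eta Tc}.
$$

The left side is at least $\min_{0\le t\le T}\mathbb E\|\nabla f(x_t)\|$, and the allowed step-sizes include all $\eta\le1/[9(L_0+cL_1)]$. The statement therefore contains Theorem 3.3 of Koloskova et al. (2023). Setting $\sigma=0$ gives their deterministic non-convex rate.

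**Comparison to unclipped SGD.** For $L_1=0$ and $c\to\infty$, the first and last terms vanish. What remains is the usual rate of SGD (Ghadimi and Lan, 2013), under the usual condition $\eta\le1/L_0$.

The complete proof occupies Appendices A, B, C.1 and C.2. Its outline is as follows.

*Proof sketch.* Write $r=\|\nabla f(x_t)\|$, $b=\min\{\sigma,\sigma^2/c\}$ and $\gamma=\eta(L_0+cL_1)$. A clipped step moves along the vector $-w$ of Lemma 2.1 with step-size $\eta/\rho(\nabla f(x_t))$, and this step-size does not depend on $\xi_t$. The usual SGD computation, with (4) for the bias and (5) for the second moment, gives

$$
\min\{r,c\}\,(r-8b)\ \le\ \frac4\eta\Big(f(x_t)-\mathbb E[f(x_{t+1})\mid x_t]\Big)+8\gamma cb .
$$

The right side telescopes, and the left side lies above an increasing affine function of $r$. ∎

**Comparison to the prior work.** For $c<4\sigma$, Koloskova et al. (2023, Appendix C.2) prove descent only where $\|\nabla f(x_t)\|\ge6\sigma$. They conclude according to whether some iterate leaves that region. Since this event is random, a further argument is needed there to bound $\min_t\mathbb E\|\nabla f(x_t)\|$ and not just $\mathbb E\min_t\|\nabla f(x_t)\|$. Our inequality holds at every point, so the issue does not arise.

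### 3.3 Extension to infinite variance

Up to and including its final bound (11), the proof uses only two facts about the noise. The stochastic gradients are unbiased, and

$$
\mathbb E\,h\big(\|\nabla f_\xi(x)-\nabla f(x)\|\big)\le b\qquad\text{for all }x. \tag{6}
$$

Suppose the variance bound is replaced by $\mathbb E\|\nabla f_\xi(x)-\nabla f(x)\|^p\le\sigma^p$ for some $p\in(1,2]$, as in J. Zhang et al. (2020b). Since $h(s)\le s$ and $h(s)\le s^p/c^{p-1}$, condition (6) holds with $b=\min\{\sigma,\sigma^p/c^{p-1}\}$. Hence (11) holds with this $b$, for every threshold.

## 4 Conclusion

Clipped SGD can be read as a stochastic gradient method whose step-size is set by the true gradient. Its direction then has a bias of at most a quarter of the gradient norm plus $2\min\{\sigma,\sigma^2/c\}$. This holds at every point, so the tight guarantee of Koloskova, Hendrikx and Stich follows from the ordinary descent argument.

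## A Implication of $(L_0,L_1)$-smoothness

Let $\|y-x\|\le1/L_1$. Write $f(y)-f(x)=\int_0^1\langle\nabla f(x+\tau(y-x)),y-x\rangle\,d\tau$ and apply Assumption 1.1 under the integral. This gives the standard bound

$$
f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac{L_0+L_1\|\nabla f(x)\|}{2}\,\|y-x\|^2 . \tag{7}
$$

## B Deterministic proofs

*Proof of Lemma 2.1.* Put $r=\|g\|$. By (3),

$$
w-u=\big(\rho(g)-\rho(u)\big)\,\mathrm{clip}_c(u).
$$

The function $\rho$ is $(1/c)$-Lipschitz, so the scalar factor has absolute value at most $s/c$. The vector has norm $\min\{c,\|u\|\}$. This is at most $c$, and also at most $\min\{c,r\}+s\le\sqrt{rc}+s$. Therefore

$$
\|w-u\|\ \le\ \min\Big\{s,\ s\sqrt{\frac rc}+\frac{s^2}{c}\Big\}\ \le\ \min\Big\{s,\ \frac r4+\frac{2s^2}{c}\Big\},
$$

where the last step is the AM–GM inequality. This implies (4).

It also gives $\|w-g\|\le\|w-u\|+s\le2s$. In addition, $\|w-g\|\le\|w\|+r\le2\rho(g)c$. Since $\rho(g)\ge1$,

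$$
\|w-g\|^2\le4s\min\{s,\rho(g)c\}\le4\rho(g)\,s\min\{s,c\}=4\rho(g)\,c\,h(s),
$$

which is (5). ∎

## C Stochastic proofs

We prove Theorem 3.2 in two steps. Put

$$
\gamma:=\eta(L_0+cL_1)\le1,\qquad b:=\min\{\sigma,\sigma^2/c\}.
$$

Condition (6) holds, because the noise norm $s$ satisfies $\mathbb E\,h(s)\le\min\{\mathbb E s,\ \mathbb E s^2/c\}\le b$. All expectations below are finite, since $\|x_t-x_0\|\le t\eta c$ and both $f$ and $\nabla f$ are continuous.

### C.1 One step

Condition on $x_t$, and let $\mathbb E_t$ denote the expectation over $\xi_t$. Set

$$
g=\nabla f(x_t),\qquad r_t=\|g\|,\qquad \rho=\rho(g),\qquad u=\nabla f_{\xi_t}(x_t),\qquad w=\rho\,\mathrm{clip}_c(u).
$$

Only $u$ and $w$ depend on $\xi_t$. The step $x_{t+1}-x_t=-(\eta/\rho)\,w$ has length at most $\eta c\le1/L_1$, so (7) applies. Using $L_0+L_1r_t\le\rho\,(L_0+cL_1)$ and then expanding around $g$, we get

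$$
\frac\rho\eta\big(f(x_t)-f(x_{t+1})\big)\ \ge\ \langle g,w\rangle-\frac\gamma2\|w\|^2
\ =\ \Big(1-\frac\gamma2\Big)r_t^2+(1-\gamma)\langle g,w-g\rangle-\frac\gamma2\|w-g\|^2 . \tag{8}
$$

Since $\mathbb E_tu=g$, Lemma 2.1 and (6) give

$$
\|\mathbb E_t[w-g]\|=\|\mathbb E_t[w-u]\|\le\frac{r_t}4+2b,\qquad \mathbb E_t\|w-g\|^2\le4\rho cb .
$$

As $0\le\gamma\le1$, the expectation of the right side of (8) is at least

$$
\frac{r_t^2}2-r_t\Big(\frac{r_t}4+2b\Big)-2\gamma\rho cb\ =\ \frac{r_t}{4}\,(r_t-8b)-2\gamma\rho cb .
$$

Multiplying by $4/\rho$ and using $r_t/\rho=\min\{r_t,c\}$, we obtain

$$
\min\{r_t,c\}\,(r_t-8b)\ \le\ \frac4\eta\big(f(x_t)-\mathbb E_tf(x_{t+1})\big)+8\gamma cb . \tag{9}
$$

### C.2 Summing up

Let $\delta>0$ and $\epsilon=8b+\delta$. The function $r\mapsto\min\{r,c\}$ is nonnegative and nondecreasing on $[0,\infty)$. Hence, for every $r\ge0$,

$$
\min\{\epsilon,c\}\,(r-\epsilon)\ \le\ \min\{r,c\}\,(r-\epsilon)\ \le\ \min\{r,c\}\,(r-8b). \tag{10}
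$$

Insert (10) into (9), take expectations, and average over $t=0,\dots,T-1$. The function values telescope. With $\bar r:=\frac1T\sum_{t=0}^{T-1}\mathbb E\,r_t$, this leaves

$$
\min\{\epsilon,c\}\,(\bar r-\epsilon)\ \le\ A:=\frac{4F_0}{\eta T}+8\gamma cb .
$$

Thus $\bar r\le8b+\delta+A/\delta+A/c$. Taking the infimum over $\delta>0$ gives

$$
\bar r\ \le\ 8b+2\sqrt A+\frac Ac\ \le\ 16b+6\sqrt{\gamma cb}+4\sqrt{\frac{F_0}{\eta T}}+\frac{4F_0}{\eta Tc}, \tag{11}
$$

where we used subadditivity of the square root, $2\sqrt8\le6$ and $\gamma\le1$. Since $cb\le\sigma^2$, Theorem 3.2 follows. ∎

### C.3 Lower bound

*Proof of Theorem 3.1.* Let $a=2\max\{c,\sigma\}$ and $q=\sigma^2/a^2\le\frac14$. On $\mathbb R$, take $f_\xi(x)=\frac12(x+a\xi)^2$, where $\xi$ is Bernoulli with mean $q$. Then $f'(x)=x+qa$, so Assumption 1.1 holds with $L_0=1$ and $L_1=0$. The variance is $a^2q(1-q)\le\sigma^2$.

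The expected clipped gradient is $(1-q)\,\mathrm{clip}_c(x)+q\,\mathrm{clip}_c(x+a)$. It is continuous and tends to $\pm c$ as $x\to\pm\infty$, so it has a zero.

At any zero, $|\mathrm{clip}_c(x)|\le qc/(1-q)<c$. Thus $x$ is not clipped, and $|x|\le\frac43qc\le\frac23qa$. It follows that

$$
f'(x)\ \ge\ \frac{qa}{3}\ =\ \frac{\sigma^2}{6\max\{c,\sigma\}}\ =\ \frac16\min\Big\{\sigma,\frac{\sigma^2}{c}\Big\}. \qquad ∎
$$
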